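\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Asymptotic Error Formulas\\ for Latent-Variable Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A hierarchical model assigns a probability distribution to the hidden labels of a data set.
Yamazaki found the leading term of the Kullback-Leibler error of this distribution:
a trace for the maximum likelihood method and a log determinant for the Bayes method.
This paper gives a short, self-contained proof of both formulas.
The two coefficients come from one Taylor bound at the true parameter,
without a complete-data estimator or an expansion of the training error.
The passage to expectations is also proved.
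For the Bayes method, a sample-splitting argument shows that it needs no extra assumption.
For the maximum likelihood method it can fail, and we determine when it is valid.
\end{abstract}

\section{Introduction}
Mixtures and other hierarchical models describe each observation together with a label that is never seen.
In clustering, the labels are the object of interest,
so the accuracy of their estimated distribution is a basic question.

For regular models, Yamazaki \cite{Y12} answered it with two formulas,
one for the maximum likelihood method and one for the Bayes method,
and concluded that the latter is more accurate.
Subsequent papers treat redundant labels \cite{Y12b}, a single label \cite{Y14},
and multidimensional labels \cite{Y15}; they take the two formulas from \cite{Y12}.
Each formula has a close predecessor.
The trace occurs in Shimodaira's analysis of prediction from incomplete data \cite{S94} (see also \cite{SM}).
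The log determinant is the difference of two free-energy expansions of the kind proved by Clarke and Barron \cite{CB}.

The derivation in \cite{Y12} expands the likelihoods at two different estimators,
requires their joint limit law, and repeatedly quotes the expected training error from \cite{Akaike}.
It also treats the remainders as negligible in expectation.
Our goal is a proof that needs none of these steps.
It rests on three observations:
(1) if the labels are summed out first, the maximum likelihood loss has no linear term, and the trace is immediate;
(2) the normalized log marginal likelihoods of the observable and the complete data
have the same limit law up to a shift, and the shift is the log determinant;
(3) a normalized marginal likelihood that is bounded in probability
automatically has a logarithm with exponential upper tails.
The only outside tools are the law of large numbers, the central limit theorem,
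and the textbook criteria for convergence of expectations.

Section \ref{sec:targets} describes the estimation problem, and Section \ref{sec:def} gives the definitions and conditions.
The theorems are stated in Section \ref{sec:main} and proved in the appendix.
Section \ref{sec:disc} discusses the earlier proofs, two variants of the problem, and the conditions.
Section \ref{sec:conc} concludes.

\section{Targets of the Estimation}
\label{sec:targets}
Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent pairs with density $q(x,y)$.
Here $x$ is a continuous or discrete observation and $y\in\{1,\dots,K\}$ is a label.
Only $X^n=(x_1,\dots,x_n)$ is given.
The main problem, called Type I in \cite{Y12}, is to estimate the joint distribution of $Y^n=(y_1,\dots,y_n)$.

There are two variants for each rational $\alpha\in(0,1]$.
In Type II$'$ the targets are the labels of $\alpha n$ of the training points.
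In Type III$'$ they are the labels of $\alpha n$ new points, which are not used to learn the parameter.
Both will be reduced to Type I.

\section{Definitions of the Estimation Methods and the Error Function}
\label{sec:def}
The model is $p(x,y|w)$ with $w\in W\subset\mathbb{R}^d$, and $q(x,y)=p(x,y|w^*)$.
Expectations $E$ and probabilities $P$ refer to $q$.

\begin{definition}[The maximum likelihood method]
Let $\hat w$ be a measurable maximizer of $\prod_i p(x_i|w)$ over $W$, and put
\[
p(Y^n|X^n)=\prod_{i=1}^n p(y_i|x_i,\hat w).
\]
\end{definition}

\begin{definition}[The Bayes method]
Let $\varphi$ be a prior probability density that is continuous and positive at $w^*$, and put
\[
p(Y^n|X^n)=\frac{\int\prod_i p(x_i,y_i|w)\varphi(w)dw}{\int\prod_i p(x_i|w)\varphi(w)dw}.
\]
\end{definition}

For either method, the loss and the error function are
\[
R_n=\sum_{Y^n}q(Y^n|X^n)\ln\frac{q(Y^n|X^n)}{p(Y^n|X^n)},
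\qquad D(n)=\frac1n E[R_n].
\]

The letter $z$ stands for either $x$ or $(x,y)$.
Write $\ell(z,w)=\ln\{p(z|w)/q(z)\}$ and $s(z)=\nabla\ell(z,w^*)$.
Let $B_\delta$ be the closed ball of radius $\delta$ about $w^*$,
and let $|\cdot|$ be the Euclidean norm of a vector or a matrix.
Throughout the paper we assume the usual local regularity.
\begin{description}
\item[(A)] For both choices of $z$, the function $\ell(z,\cdot)$ is almost surely $C^2$ on a ball $B_r\subset W$,
where $|\nabla^2\ell(z,w)|\le G(z)$ and $E[G]<\infty$.
Moreover $E[s]=0$, and the Fisher matrix
\[
I=E[ss^\top]=-E[\nabla^2\ell(z,w^*)]
\]
is positive definite. It is denoted by $I_X$ for $z=x$ and by $I_{XY}$ for $z=(x,y)$.
\end{description}
This spells out the regularity that \cite{Y12} uses when it replaces empirical Hessians by Fisher matrices.
The requirement on the prior is likewise used there.

As in \cite{Y12}, label switching is set aside by supposing that the method finds $w^*$.
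We call $\hat w$ \emph{consistent} if $\hat w\to w^*$ in probability.
We call the posterior \emph{consistent} if, given $X^n$, the posterior mass of each $B_\delta$ tends to one in probability.
Both properties are part of the ``best performance'' assumption of \cite{Y12}.

\section{Asymptotic Forms of the Error Function}
\label{sec:main}
A sequence $U_n$ is called \emph{uniformly integrable} if
$\lim_{t\to\infty}\limsup_n E[|U_n|;|U_n|>t]=0$.

\begin{theorem}[Error of the maximum likelihood method]
\label{th:ML}
Let $\hat w$ be consistent. Then
\begin{equation}
D(n)=\frac1{2n}\mathrm{Tr}\big[(I_{XY}-I_X)I_X^{-1}\big]+o\Big(\frac1n\Big)
\label{eq:ML}
\end{equation}
if and only if $R_n$ is uniformly integrable. When $E[G^2]<\infty$, the following hold.
\begin{description}
\item[(a)] For any $W$ and all small $\delta>0$, Eq.~\ref{eq:ML} holds
with the expectation conditioned on the event of success, $|\hat w-w^*|<\delta$.
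\item[(b)] Suppose that $W$ is compact, $\ell(x,\cdot)$ is continuous,
$|\ell(z,w)|\le G(z)$ on $W$ for both choices of $z$,
and only $w^*$ gives $x$ the distribution $q$.
Then consistency is automatic, and Eq.~\ref{eq:ML} holds without conditioning.
\end{description}
\end{theorem}
The integrability condition is tacit in \cite{Y12}.
It is necessary, so it excludes no case in which the formula is true.
Section \ref{sec:cond} shows that it cannot be omitted.

\begin{theorem}[Error of the Bayes method]
\label{th:Bayes}
Let the posterior be consistent. Then
\begin{equation}
D(n)=\frac1{2n}\ln\det\big[I_{XY}I_X^{-1}\big]+o\Big(\frac1n\Big).
\label{eq:Bayes}
\end{equation}
\end{theorem}
Here $W$ need not be compact, and the maximum likelihood estimator need not exist.
The comparison of the two methods also requires nothing beyond consistency.

\begin{corollary}
\label{cor:comp}
If $\hat w$ and the posterior are consistent and $I_{XY}\ne I_X$, then
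\[
\liminf_{n\to\infty} n\{D^{\mathrm{ML}}(n)-D^{\mathrm{Bayes}}(n)\}>0.
\]
\end{corollary}

\section{Discussion}
\label{sec:disc}
\subsection{Relation to Earlier Proofs}
For Eq.~\ref{eq:ML}, the proof in \cite{Y12} splits the error into three terms
and introduces the estimator based on $(X^n,Y^n)$.
It then computes a cross-information matrix and the $2d$-dimensional covariance of the two estimators,
and applies the training-error expansion twice.
Step 1 of our proof replaces that whole calculation.
It uses a fact familiar from the missing information principle and the EM algorithm \cite{OW,DLR}:
the divergence between the label distributions is minimal at $w^*$, with mean Hessian $I_{XY}-I_X$.
Steps 2 and 3 justify taking expectations and have no counterpart in \cite{Y12}.
The covering in Step 3 is Wald's \cite{Wald}.

For Eq.~\ref{eq:Bayes}, the proof in \cite{Y12} applies the Laplace method at each of the two estimators
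and again quotes their training errors.
One could instead cite \cite{CB} twice, but the work would then lie in that theorem.
It also assumes square-integrable second derivatives and a rate of posterior consistency,
which would be needed for both data sets.
Our Laplace step, an expansion at $w^*$ in terms of the score, is classical and is used in \cite{CB} as well.
The saving is that we need it only in probability, since Lemma \ref{lem:block} then controls the expectation.
We do not know of an earlier statement of this lemma.
Its use of independent blocks is borrowed from the construction of exponentially consistent tests
by Schwartz and Le Cam \cite{Schwartz,LeCam}.

\subsection{Reduction of Types II$'$ and III$'$}
For the variants, the Bayes method averages $\prod_j p(y_j|x_j,w)$ over the posterior given $X^n$,
where $j$ runs over the targets.
The error is the expected divergence divided by $\alpha n$.
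These cases have separate proofs in \cite{Y12}, but they follow from Theorem \ref{th:Bayes} by grouping the data.

\begin{corollary}
\label{cor:var}
Let the posterior be consistent. As $n\to\infty$ with $\alpha n$ an integer,
the Bayes errors of Types II$'$ and III$'$ are both
\[
\frac1{2\alpha n}\ln\det\big[\{\alpha I_{XY}+(1-\alpha)I_X\}I_X^{-1}\big]+o\Big(\frac1n\Big).
\]
\end{corollary}

\subsection{Conditions Required by the Two Methods}
\label{sec:cond}
Consistency suffices for the Bayes formula but not for the maximum likelihood formula.
Let $x,y\in\{1,2\}$, let $p(y=1|w)=w\in[0,1]$, and let $x$ equal $y$ with probability $2/3$ for either label.
At $w^*=1/2$, condition (A) holds with $I_X=4/9$ and $I_{XY}=4$, and $\hat w$ is consistent.
With probability $2^{-n}$, however, every $x_i$ equals $2$.
Then $\hat w=0$, and the label $1$ gets probability zero although $q(y=1|x=2)=1/3$.
Hence $D^{\mathrm{ML}}(n)=\infty$ for every $n$.
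Part (a) of Theorem \ref{th:ML} still applies, and so does part (b) if $W$ is reduced to $[\epsilon,1-\epsilon]$.
With the uniform prior on $[0,1]$, Theorem \ref{th:Bayes} gives $nD^{\mathrm{Bayes}}(n)\to\ln3$.

\section{Conclusions}
\label{sec:conc}
Both error coefficients follow from a quadratic approximation at the true parameter.
The maximum likelihood formula holds exactly when the loss is uniformly integrable,
which we verified under standard conditions.
The Bayes formula, its two variants, and the advantage of the Bayes method
need only local regularity and consistency.

\appendix
\section*{Appendix}
\subsection*{Preliminaries}
A bar denotes a sample mean, $u=\sqrt n(w-w^*)$, and $J=I_{XY}-I_X$.

Suppose that $U_n$ converges in law to an integrable $U$.
If $U_n$ is uniformly integrable, then $E[U_n]\to E[U]$,
and for $U_n\ge0$ the converse holds \cite[Theorems 3.5 and 3.6]{Bill}.
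By the converse and the law of large numbers, $\bar g$ is uniformly integrable for integrable $g\ge0$.
By the converse and the central limit theorem, so is $n|\bar g-E[g]|^2$ for square-integrable $g$.

Let $f(z,w)$ vanish at $w^*$ and be $C^2$ on $B_r$, with an integrable bound on its Hessian. Put
\begin{gather*}
\xi=\sqrt n\,\nabla\bar f(w^*),\qquad H=E[\nabla^2f(z,w^*)],\\
\omega_\delta(z)=\sup_{w\in B_\delta}|\nabla^2f(z,w)-\nabla^2f(z,w^*)|,\qquad
\Delta_n(\delta)=|\nabla^2\bar f(w^*)-H|+\bar\omega_\delta .
\end{gather*}
On $B_\delta$ we have $|\nabla^2\bar f-H|\le\Delta_n(\delta)$. Integration from $w^*$ to $w\in B_\delta$ gives
\begin{align}
|\sqrt n\,\nabla\bar f(w)-\xi-Hu|&\le\Delta_n(\delta)|u|,\label{eq:T1}\\
|n\bar f(w)-\xi^\top u-\tfrac12u^\top Hu|&\le\Delta_n(\delta)|u|^2.\label{eq:T2}
\end{align}
Dominated convergence gives $E[\omega_\delta]\to0$ as $\delta\to0$.
With the law of large numbers, this shows that $\Delta_n(\delta_n)=o_P(1)$ whenever $\delta_n\to0$.
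For $f=\ell$ we have $H=-I$, and $\xi$ converges in law to $\mathcal N(0,I)$.

\subsection*{Proof of Theorem \ref{th:ML}}
\emph{Step 1: the coefficient.}
Since $\hat w$ does not depend on the labels, $R_n=n\bar\kappa(\hat w)$, where
\[
\kappa(x,w)=\sum_y q(y|x)\ln\frac{q(y|x)}{p(y|x,w)}
=\ell(x,w)-E[\ell(x,y,w)\,|\,x].
\]
The function $\kappa(x,\cdot)$ is nonnegative and vanishes at $w^*$.
So its gradient there is zero, and its mean Hessian, which is $J$, is positive semidefinite.

Let $\hat u=\sqrt n(\hat w-w^*)$, and choose $\delta_n\to0$ with $P(|\hat w-w^*|<\delta_n)\to1$.
On this event the gradient of the likelihood vanishes at $\hat w$,
so Eq.~\ref{eq:T1} for $\ell(x,w)$ reads $|\xi-I_X\hat u|\le o_P(1)|\hat u|$.
Thus $\hat u=I_X^{-1}\xi+o_P(1)$, which converges in law to $\mathcal N(0,I_X^{-1})$.
Eq.~\ref{eq:T2} for $\kappa$ now gives
\begin{equation}
R_n=\tfrac12\hat u^\top J\hat u+o_P(1).
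\label{eq:R}
\end{equation}
The limit law of $R_n$ has mean $\frac12\mathrm{Tr}[JI_X^{-1}]$.
Since $R_n\ge0$, the equivalence follows.

\medskip\noindent
\emph{Step 2: part (a).}
The Hessian of $\kappa$ on $B_r$ is bounded by $h(x)=G(x)+E[G(x,y)|x]$, which is square-integrable.
From here on, $\ell$, $s$, $\omega_\delta$ and $\Delta_n$ refer to $z=x$.
Let $\lambda$ be the least eigenvalue of $I_X$, and fix $\delta\le\min(r,1)$ with $E[\omega_\delta]\le\lambda/2$.
Put
\[
N_n=\sum_g\sqrt n\,|\bar g-E[g]|,
\]
where $g$ runs over the four square-integrable functions $s$, $\nabla^2\ell(\cdot,w^*)$, $\omega_\delta$ and $h$.
Then $N_n^2$ is uniformly integrable, and $\Delta_n(\delta)\le\lambda/2+N_n/\sqrt n$.

On the event $A_n=\{|\hat w-w^*|<\delta\}$ we have $|\hat u|\le\sqrt n$, so Eq.~\ref{eq:T1} gives
\[
\lambda|\hat u|\le|\xi|+\Delta_n(\delta)|\hat u|\le2N_n+\tfrac\lambda2|\hat u|.
\]
Hence $|\hat u|\le4N_n/\lambda$ on $A_n$, and there, for a constant $C$,
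\[
R_n\le\bar h|\hat u|^2\le E[h]\,|\hat u|^2+N_n|\hat u|\le CN_n^2 .
\]
So $R_n1_{A_n}$ is uniformly integrable.
Since $P(A_n)\to1$, it has the same limit law as $R_n$, which proves (a).

\medskip\noindent
\emph{Step 3: part (b).}
Each $w\ne w^*$ has $E[\ell(x,w)]<0$.
By dominated convergence, the supremum of $\ell(x,\cdot)$ over a small neighborhood of $w$ also has negative mean.
Cover the compact set $\{w\in W:|w-w^*|\ge\delta\}$ by finitely many such neighborhoods.
The corresponding suprema $g_j$ satisfy $|g_j|\le G$ and $E[g_j]\le-c$ for some $c>0$.
Add them to the list that defines $N_n$.
Outside $A_n$, some $j$ satisfies
\[
0\le\bar\ell(\hat w)\le\bar g_j\le-c+N_n/\sqrt n ,
\]
so $\sqrt n\le N_n/c$.
This gives $P(A_n)\to1$ for every small $\delta$, which is consistency.
Since now $\kappa\le h$ on all of $W$, it also gives
\[
R_n\le n\bar h\le nE[h]+\sqrt n\,N_n\le C'N_n^2
\]
outside $A_n$. Together with Step 2, this shows that $R_n$ is uniformly integrable.
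{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:Bayes}}
For either choice of $z$, define the normalized marginal likelihood
\[
V_n=n^{d/2}\int_W\prod_{i=1}^n\frac{p(z_i|w)}{q(z_i)}\,\varphi(w)dw .
\]
Writing $V_n^X$ and $V_n^{XY}$ for the two cases, we have
\begin{equation}
nD(n)=E[\ln V_n^X-\ln V_n^{XY}].
\label{eq:DV}
\end{equation}

\begin{lemma}
\label{lem:block}
If $V_n$ is bounded in probability, then the positive part of $\ln V_n$ is uniformly integrable.
\end{lemma}
\emph{Proof.}
Choose $C\ge1$ with $P(V_m>C)\le1/2$ for all $m$.
For $1\le k\le n$, take $k$ disjoint blocks of $m=\lfloor n/k\rfloor\ge n/(2k)$ data points,
and let $V^{(j)}$ be $V_m$ computed from block $j$.
Each likelihood ratio outside the block has mean at most one, so
\[
E[V_n\,|\,\text{block }j]\le(2k)^{d/2}V^{(j)}.
\]
By independence, all the $V^{(j)}$ exceed $C$ with probability at most $2^{-k}$.
Markov's inequality therefore gives
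\[
P(V_n>2^k)\le2^{-k}+\sum_{j=1}^kP(V_n>2^k,\ V^{(j)}\le C)
\le2^{-k}\{1+Ck(2k)^{d/2}\}.
\]
The final bound also holds for $k>n$, because $E[V_n]\le n^{d/2}$.
It is independent of $n$ and summable in $k$, which proves the lemma. \hfill$\square$

\medskip\noindent
\emph{Step 1: the limit law.}
Let $\delta_n\to0$ so slowly that $\sqrt n\,\delta_n\to\infty$
and the posterior mass of $B_{\delta_n}$ given $X^n$ still tends to one in probability.
Split $V_n=V_{\rm in}+V_{\rm out}$ into the integrals over $B_{\delta_n}$ and its complement.
By Eq.~\ref{eq:T2}, $V_{\rm in}$ lies between the two values
\[
\{\varphi(w^*)+o(1)\}\int_{|u|\le\sqrt n\delta_n}
\exp\big\{\xi^\top u-\tfrac12u^\top Iu\pm\Delta_n(\delta_n)|u|^2\big\}du .
\]
As the radius grows and $\Delta_n(\delta_n)$ tends to zero,
these integrals approach the Gaussian integral over $\mathbb R^d$, uniformly for bounded $\xi$, by dominated convergence.
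Since $\xi=O_P(1)$, we obtain, with $c_0=\ln\{(2\pi)^{d/2}\varphi(w^*)\}$,
\begin{equation}
\ln V_{\rm in}=c_0-\tfrac12\ln\det I+\tfrac12\xi^\top I^{-1}\xi+o_P(1).
\label{eq:in}
\end{equation}

The ratio $V^X_{\rm out}/V^X_{\rm in}$ is the posterior odds against $B_{\delta_n}$, so $V^X_{\rm out}=o_P(1)$.
Summing over the labels gives $E[V^{XY}_{\rm out}|X^n]\le V^X_{\rm out}$,
so $V^{XY}_{\rm out}=o_P(1)$ by the conditional Markov inequality.
In both cases, then, Eq.~\ref{eq:in} holds for $\ln V_n$ itself, and
\[
\ln V_n\longrightarrow c_0-\tfrac12\ln\det I+\tfrac12\chi^2_d\qquad\text{in law.}
\]

\medskip\noindent
\emph{Step 2: the expectation.}
By Step 1 and Lemma \ref{lem:block}, the positive part of $\ln V_n$ is uniformly integrable.
For the negative part, let $n$ be large and keep only the half ball $\{|u|\le1,\ \xi^\top u\ge0\}$ in the integral.
There $n\bar\ell(w)\ge-\bar G/2$ by Taylor's theorem, and $\varphi(w)\ge\varphi(w^*)/2$.
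So $\ln V_n\ge-C-\bar G/2$ for a constant $C$, and $\bar G$ is uniformly integrable.
Hence
\[
E[\ln V_n]\to c_0-\tfrac12\ln\det I+\tfrac d2 .
\]
The terms $c_0$ and $d/2$ cancel in Eq.~\ref{eq:DV}, which leaves Eq.~\ref{eq:Bayes}.
{\bf (End of Proof)}

\subsection*{Proof of Corollary \ref{cor:comp}}
The eigenvalues $\mu_1,\dots,\mu_d$ of $I_X^{-1/2}JI_X^{-1/2}$ are nonnegative and not all zero.
Eq.~\ref{eq:R} and Fatou's lemma give $\liminf nD^{\mathrm{ML}}(n)\ge\frac12\sum_j\mu_j$.
Theorem \ref{th:Bayes} gives $nD^{\mathrm{Bayes}}(n)\to\frac12\sum_j\ln(1+\mu_j)$, which is strictly smaller.
{\bf (End of Proof)}

\subsection*{Proof of Corollary \ref{cor:var}}
Write $\alpha=a/b$ in lowest terms, so that $b$ divides $n$.
We form $n/b$ independent groups and regard each group as one data point.
For Type II$'$, a group consists of $b$ training points and the labels of $a$ of them.
For Type III$'$, it consists of $b$ training points and $a$ new pairs,
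and each new pair is modeled by $q(x)p(y|x,w)$.
The score $s(x,y)-s(x)$ of such a pair has conditional mean $-\nabla\kappa(x,w^*)=0$ given $x$.
It is thus uncorrelated with $s(x)$ and has covariance $J$, while its mean Hessian is $-J$.

In both cases the grouped model satisfies (A), with Fisher matrices $bI_X$ and $bI_X+aJ$.
Its posterior is the original one, and its Type I estimate is the estimate in question.
By Theorem \ref{th:Bayes}, the expected divergence tends to $\frac12\ln\det[(I_X+\alpha J)I_X^{-1}]$.
Dividing by $\alpha n$ gives the result.
{\bf (End of Proof)}

\end{document}
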